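\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\gf}{\nabla\mathbf{f}}

\title{A Short Proof of Linear Convergence for Gradient Tracking Algorithms with Multiple Communication and Computation Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient tracking methods minimize an average of functions held by the nodes of a network by alternating gradient evaluations with exchanges between neighbors. Berahas, Bollapragada and Gupta proved that a general method of this kind, with four communication matrices and any numbers of communication and computation steps per iteration, converges linearly when the average is strongly convex. We give a short proof of their theorem, for their full range of step sizes and with their rate. It rests on one observation: the drift of the nodes between two communications is controlled by a single number, the norm of the tracking variable. The inner loop then reduces to a geometric series, and stability reduces to a scalar test. The proof does not need the irreducibility hypothesis of the original. It also gives an explicit rate for step sizes inversely proportional to the number of computation steps.
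\end{abstract}

\section{Introduction}\label{sec.intro}

In decentralized optimization, $n$ nodes of a network cooperate to solve
\begin{equation}\label{eq.prob}
\min_{x\in\R^d}\quad f(x)=\frac1n\sum_{i=1}^n f_i(x).
\end{equation}
Node $i$ can evaluate only the gradient of $f_i:\R^d\to\R$, and can send messages only to its neighbors. In a gradient tracking method, each node stores an estimate of the minimizer and an estimate of the gradient of $f$, and averages both with those of its neighbors.

The relative cost of a message and a gradient depends on the application. For this reason, Berahas, Bollapragada and Gupta \cite{BBG} introduced a framework, \texttt{GTA}, that takes $n_c$ communication steps and $n_g$ computation steps per iteration. Their main theorem \cite[Section 3.2]{BBG} gives an explicit range of step sizes in which a certain $3\times3$ matrix $B(n_c,n_g)$ has spectral radius less than one, and shows that the errors decay at any rate exceeding that spectral radius. The purpose of this paper is to prove that theorem more simply.

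\subsection{Literature Review}\label{sec.lit}

Gradient tracking was developed in \cite{XZSX,DS,NOS,QL}, among other works. Qu and Li \cite{QL} proved linear convergence by comparing three errors with a nonnegative linear system, and Nedi\'c, Olshevsky and Shi \cite{NOS} did so by a small gain argument. The proof in \cite{BBG} takes the first route. It bounds the displacement in the inner loop by induction, and expands the iterates over an outer iteration as sums of gradient differences to obtain $B(n_c,n_g)$. It then majorizes this matrix by a second matrix $\tilde B$ and expands $\det(I_3-\tilde B)$, a polynomial of degree five in the step size. The conclusion follows from a Perron--Frobenius criterion for irreducible matrices \cite[Lemma 5]{PN}.

We know of no other proof of the theorem in this generality. The analyses of local steps in \cite{NAYU,LLKS} concern nonconvex problems. Huang and Xu \cite{HX} prove a linear rate for one communication strategy, using a quadratic Lyapunov function, three estimates inside an iteration and three between iterations. They allow stochastic gradients and their step size does not depend on the condition number, but they require every $f_i$ to be strongly convex. The sequel \cite{BBG2} to \cite{BBG} communicates at random times, which removes the inner loop and gives convergence in expectation. Maithripala, Qiu and Lin \cite{MQL} treat one strategy with $n_g=2$ and added noise. They multiply two one-step comparison matrices and obtain stability for sufficiently small step sizes by eigenvalue perturbation.

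Several of our ingredients are known. Lemma~\ref{lem.step} is the one-step estimate of \cite{QL}, in the four-matrix form of \cite{BBG,BBG2}, except that we leave the norm of the tracking variable unexpanded. A local step is regarded as a step with identity mixing in \cite{NAYU,BBG2,WW}, and this possibility is mentioned in \cite{BBG}. Certifying stability by a positive vector is standard for positive systems \cite{Ran}, and was used for gradient tracking by Xin and Khan \cite{XK}. The error vector and the matrix $B(n_c,n_g)$ are those of \cite{BBG}, since both occur in the statement to be proved.

\subsection{Contributions}\label{sec.contri}

\begin{enumerate}
\item We observe that in a local step the two consensus errors and the norm of the tracking variable, suitably scaled, all obey the same bound on their growth. This replaces both the induction and the expansion of the iterates (Lemma~\ref{lem.outer}).
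\item We write $B(n_c,n_g)$, after scaling, as a block triangular matrix plus a matrix with three equal columns. Two linear equations then give a Lyapunov function and an exact scalar test for stability (Lemma~\ref{lem.test} and Remark~\ref{rem.exact}). This replaces the matrix $\tilde B$, its determinant and the Perron--Frobenius theorem.
\item We deduce the main theorem of \cite{BBG}, with its constants unchanged and without its irreducibility hypothesis (Theorem~\ref{th.main}). The same test gives an explicit rate for step sizes of order $1/n_g$ (Corollary~\ref{cor.rate}).
\end{enumerate}

\subsection{Notation}\label{sec.notation}

A bold vector $\bx\in\R^{nd}$ has blocks $x_1,\dots,x_n\in\R^d$, one for each node, with mean $\bar x$. The vector $\gf(\bx)$ has blocks $\nabla f_i(x_i)$. We write $1_n$ for the vector of $n$ ones, $\bJ=\frac1n1_n1_n^T\otimes I_d$ for the orthogonal projection that replaces every block by the mean, and $\bar\bx=\bJ\bx$. The symbol $\|\cdot\|$ stands for the Euclidean norm and its operator norm, so that $\|\bar\bx\|=\sqrt n\|\bar x\|$, and $\rho(\cdot)$ is the spectral radius. Inequalities between vectors are entrywise.

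\subsection{Paper Organization}

Section~\ref{sec.methods} recalls the algorithm. Section~\ref{sec.theory} treats a single step (Subsection~\ref{sec.step}), proves the theorem (Subsection~\ref{sec.multi}) and derives the explicit rate (Subsection~\ref{sec.rate}). Section~\ref{sec.conc} closes with some comments.

\section{Gradient Tracking Algorithmic Framework}\label{sec.methods}

Let $\bW_1,\dots,\bW_4\in\R^{n\times n}$ be symmetric doubly stochastic matrices supported on the network, and let $\bZ_i=\bW_i\otimes I_d$. Every update of \texttt{GTA} has the form
\begin{equation}\label{eq.step}
\bx^+=\bU_1\bx-\alpha\bU_2\by,\qquad
\by^+=\bU_3\by+\bU_4\big(\gf(\bx^+)-\gf(\bx)\big).
\end{equation}
We call \eqref{eq.step} a \emph{local step} if $\bU_i=I_{nd}$ for all $i$, and a \emph{mixing step} if $\bU_i=\bZ_i^{n_c}$ for all $i$. In these terms, the method of \cite{BBG} is Algorithm~\ref{alg.gta}.

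\begin{algorithm}[H]
\caption{\texttt{GTA} \cite{BBG}}\label{alg.gta}
\begin{algorithmic}[1]
\Require $\bx_{0,1}\in\R^{nd}$, step size $\alpha>0$, integers $n_c,n_g\ge1$.
\State Set $\by_{0,1}=\gf(\bx_{0,1})$.
\For{$k=0,1,2,\dots$}
\State From $(\bx_{k,1},\by_{k,1})$, take $n_g-1$ local steps to reach $(\bx_{k,n_g},\by_{k,n_g})$.
\State Take one mixing step to reach $(\bx_{k+1,1},\by_{k+1,1})$.
\EndFor
\end{algorithmic}
\end{algorithm}

Take $\bW_1=\bW_3=\bW$. The choices $(\bW_2,\bW_4)=(I_n,I_n)$, $(\bW,I_n)$ and $(\bW,\bW)$ are called \texttt{GTA-1}, \texttt{GTA-2} and \texttt{GTA-3} in \cite{BBG}, and extend the methods of \cite{NOS}, \cite{DS} and \cite{XZSX}, respectively. We assume no relation among the four matrices.

In both kinds of step, $\bJ\bU_i=\bU_i\bJ=\bJ$ and $\|\bU_i\|=1$. Hence \eqref{eq.step} preserves $\bJ(\by-\gf(\bx))$, which is initially zero, and every inner and outer iterate satisfies
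\begin{equation}\label{eq.track}
\bJ\by=\bJ\gf(\bx).
\end{equation}

\section{Convergence Analysis}\label{sec.theory}

We work under the assumption of \cite{BBG}, which allows the individual $f_i$ to be nonconvex.

\begin{assumption}\label{asm}
The function $f$ is $\mu$-strongly convex with $\mu>0$, and every $\nabla f_i$ is $L$-Lipschitz.
\end{assumption}

Let $x^*$ be the solution of \eqref{eq.prob} and $\kappa=L/\mu\ge1$. We quote two standard facts. The first is that a gradient step contracts (see, e.g., \cite[Lemma 10]{QL}): if $0<\alpha\le1/L$, then
\begin{equation}\label{eq.gd}
\|x-\alpha\nabla f(x)-x^*\|\le(1-\alpha\mu)\|x-x^*\|\qquad\text{for all }x\in\R^d.
\end{equation}
The second is Gelfand's formula, $\|M^k\|^{1/k}\to\rho(M)$ for every square matrix $M$ \cite[Section 5.6]{HJ}.

Put $a=\alpha L$ and $q=1-\alpha\mu$, and let $m=n_g-1$ be the number of local steps. The network enters through
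\[
\beta_i=\big\|\bW_i-\tfrac1n1_n1_n^T\big\|\le1,\qquad
\sigma_i=\|\bZ_i^{n_c}-\bJ\|=\beta_i^{n_c},\qquad
\zeta=\|\bZ_1^{n_c}-I_{nd}\|\le2.
\]
To an iterate $(\bx,\by)$ we attach three scaled errors and the scaled norm of the tracking variable,
\[
u=\sqrt n\,\|\bar x-x^*\|,\qquad v=\|\bx-\bar\bx\|,\qquad w=\tfrac1L\|\by-\bar\by\|,\qquad s=\tfrac1L\|\by\|.
\]
Let $z_k$ be the value of $(u,v,w)^T$ at $(\bx_{k,1},\by_{k,1})$. Then $z_k=Sr_k$, where $S=\operatorname{diag}(\sqrt n,1,1/L)$ and
\[
r_k=\big(\|\bar x_{k,1}-x^*\|,\ \|\bx_{k,1}-\bar\bx_{k,1}\|,\ \|\by_{k,1}-\bar\by_{k,1}\|\big)^T
\]
is the error vector of \cite{BBG}.

\subsection{A single step of \texttt{GTA}}\label{sec.step}

The first lemma applies to local and mixing steps alike.

\begin{lemma}\label{lem.step}
Let Assumption~\ref{asm} hold and $\alpha\le1/L$. Every iterate of Algorithm~\ref{alg.gta} satisfies $w\le s\le u+v+w$, and every step satisfies
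\begin{align}
u^+&\le qu+av,\label{eq.u}\\
v^+&\le\|\bU_1-\bJ\|\,v+a\|\bU_2-\bJ\|\,w,\label{eq.v}\\
w^+&\le\|\bU_3-\bJ\|\,w+\|\bU_4-\bJ\|\big(\|\bU_1-I_{nd}\|\,v+as\big).\label{eq.w}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{eq.track},
\[
\sqrt n\,\|\bar y-\nabla f(\bar x)\|=\|\bJ(\gf(\bx)-\gf(\bar\bx))\|\le Lv.
\]
Together with $\bar x^+=\bar x-\alpha\bar y$ and \eqref{eq.gd}, this gives \eqref{eq.u}. Together with $\sqrt n\|\nabla f(\bar x)\|\le Lu$, it gives $\|\bar\by\|\le L(u+v)$, and so $s\le u+v+w$. We have $w\le s$ because $I_{nd}-\bJ$ is an orthogonal projection.

For \eqref{eq.v} and \eqref{eq.w}, multiply \eqref{eq.step} by $I_{nd}-\bJ$ and use $(I_{nd}-\bJ)\bU_i=\bU_i-\bJ=(\bU_i-\bJ)(I_{nd}-\bJ)$. The gradient difference has norm at most $L\|\bx^+-\bx\|$, and
\[
\|\bx^+-\bx\|=\|(\bU_1-I_{nd})(\bx-\bar\bx)-\alpha\bU_2\by\|\le\|\bU_1-I_{nd}\|\,v+as.\qedhere
\]
\end{proof}

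\subsection{\texttt{GTA} with multiple communication and computation steps}\label{sec.multi}

We now pass from one step to one outer iteration. As in \cite{BBG}, let
\[
\delta_1=2\sigma_2+(n_g-2)\sigma_1,\qquad \delta_2=2\big(\zeta\sigma_4+\sigma_4/n_g+\sigma_3\big),
\]
and define the nonnegative numbers
\[
p=m\sigma_1+\sigma_2,\qquad D=m\delta_1,\qquad Q=\sigma_4+m\delta_2.
\]

\begin{lemma}\label{lem.outer}
Let Assumption~\ref{asm} hold and $\alpha\le1/(n_gL)$. Then $z_{k+1}\le(T+c1_3^T)z_k$ for all $k\ge0$, where
\[
T=\begin{bmatrix}q^{n_g}&\kappa(1-q^{n_g})&0\\0&\sigma_1&ap\\0&\zeta\sigma_4&\sigma_3\end{bmatrix},
\qquad
c=\begin{bmatrix}a^2mn_g\\a^2D\\aQ\end{bmatrix}.
\]
\end{lemma}

\begin{proof}
Write $u,v,w,s$ for the values at the start of iteration $k$, and add a subscript $j$ for the values after $j$ local steps. \emph{The local step from $j$ to $j+1$ increases each of $v_j$, $w_j$ and $s_j$ by at most $as_j$.} For $v_j$ and $w_j$ this is Lemma~\ref{lem.step} with $\bU_i=I_{nd}$. For $s_j$ it follows from $\|\by^+-\by\|\le L\|\bx^+-\bx\|=a\|\by\|$. Hence $s_j\le(1+a)^js$, and each total increase over $j$ steps is at most $((1+a)^j-1)s$. Since $aj\le1$, we have $(1+a)^j-1\le e^{aj}-1\le2aj$, and therefore
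\begin{equation}\label{eq.drift}
\max\{v_j-v,\ w_j-w,\ s_j-s\}\le2ajs\qquad(0\le j\le m).
\end{equation}
Summing $v_{j+1}\le v_j+aw_j$ now also gives $v_m\le v+amw+a^2m(m-1)s$.

Apply \eqref{eq.u} to all $n_g$ steps, and \eqref{eq.v} and \eqref{eq.w} to the mixing step. Inserting the bounds just obtained, we get
\[
z_{k+1}\le
\begin{bmatrix}
q^{n_g}u+a\sum_{j=0}^{m}q^{m-j}(v+2ajs)\\[3pt]
\sigma_1\big(v+amw+a^2m(m-1)s\big)+a\sigma_2(w+2ams)\\[3pt]
\sigma_3(w+2ams)+\zeta\sigma_4(v+2ams)+a\sigma_4(s+2ams)
\end{bmatrix}
\le Tz_k+cs.
\]
In the last inequality, the first row uses $a/(1-q)=\kappa$ and $\sum_{j=0}^m2j=mn_g$, the second row is an equality, and the third uses $a\le1/n_g$. Finally, $s\le1_3^Tz_k$ by Lemma~\ref{lem.step}.
\end{proof}

In unscaled form, Lemma~\ref{lem.outer} says that $r_{k+1}\le Br_k$ with $B=S^{-1}(T+c1_3^T)S$. Written out,
\[
B=\begin{bmatrix}
q^{n_g}&\frac{\kappa}{\sqrt n}(1-q^{n_g})&0\\
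0&\sigma_1&\alpha p\\
\sqrt n\alpha\sigma_4L^2&\sigma_4L(\zeta+\alpha L)&\sigma_3+\alpha\sigma_4L
\end{bmatrix}
+\alpha L(n_g-1)\begin{bmatrix}\alpha n_g/\sqrt n\\\alpha\delta_1\\\delta_2\end{bmatrix}
\begin{bmatrix}\sqrt nL&L&1\end{bmatrix},
\]
which is exactly the matrix $B(n_c,n_g)$ of \cite{BBG}.

Although $B$ is dense in general, the term $c1_3^T$ sees only the total error $u+v+w$. We therefore look for a weighted sum of the errors that $T$ decreases by exactly this total, that is, for a vector $\ell$ with $\ell^T(I_3-T)=1_3^T$. With
\[
\gamma_0=1-q^{n_g},\qquad\gamma_1=1-\sigma_1,\qquad\gamma_3=1-\sigma_3,\qquad\Delta=\gamma_1\gamma_3-\zeta\sigma_4ap,
\]
the equations are $\gamma_0\ell_1=1$, $\gamma_1\ell_2-\zeta\sigma_4\ell_3=1+\kappa$ and $\gamma_3\ell_3-ap\ell_2=1$. For $\Delta\ne0$ their solution is
\begin{equation}\label{eq.ell}
\ell_1=\frac1{\gamma_0},\qquad
\ell_2=\frac{(1+\kappa)\gamma_3+\zeta\sigma_4}{\Delta},\qquad
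\ell_3=\frac{\gamma_1+(1+\kappa)ap}{\Delta}.
\end{equation}

\begin{lemma}\label{lem.test}
Let Assumption~\ref{asm} hold, $\alpha\le1/(n_gL)$ and $\beta_1,\beta_3<1$. If $\Delta>0$ and $\theta:=\ell^Tc<1$, then
\[
\rho(B)\le\lambda:=1-\frac{1-\theta}{\max_i\ell_i}<1,
\qquad\text{and}\qquad
\ell^Tz_{k+1}\le\lambda\,\ell^Tz_k\quad\text{for all }k\ge0.
\]
\end{lemma}

\begin{proof}
The vector $\ell$ is positive, and $\ell^T(T+c1_3^T)=\ell^T-(1-\theta)1_3^T\le\lambda\ell^T$. Thus the nonnegative matrix $T+c1_3^T$, which is similar to $B$, has operator norm at most $\lambda$ with respect to the norm $\xi\mapsto\sum_i\ell_i|\xi_i|$. This proves the first claim, and the second follows from Lemma~\ref{lem.outer}.
\end{proof}

We can now prove the main theorem of \cite{BBG}. Condition \eqref{eq.alpha} is the step size condition of that paper in our abbreviations; a fraction with zero denominator is read as $+\infty$.

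\begin{theorem}\label{th.main}
Let Assumption~\ref{asm} hold, $n_c,n_g\ge1$ and $\beta_1,\beta_3<1$. Suppose that
\begin{equation}\label{eq.alpha}
0<\alpha<\min\left\{\frac1{n_gL},\ \frac{\mu}{(2L^2+\mu^2)m},\ \frac1{2L}\sqrt{\frac{3\gamma_1}{D}},\ \frac{3\gamma_3}{4LQ},\ \frac{-b_2+\sqrt{b_2^2+4b_1b_3}}{2b_1}\right\},
\end{equation}
where, with $P=p+D$,
\begin{align*}
b_1&=\tfrac{\mu L^2n_g}{2}PQ+\tfrac{L^3n_g}{4}(\gamma_3D+m\gamma_1Q)+L^2mD\big(L(Q+2\sigma_4)+\tfrac{\gamma_3}{4}\big)+L^2(Ln_g+m)PQ,\\
b_2&=\mu n_g\sigma_4LP,\qquad b_3=\tfrac{\mu n_g}{32}\gamma_1\gamma_3.
\end{align*}
Then $\rho(B)<1$, and for every $\epsilon>0$ there is a constant $C_\epsilon>0$, depending only on $B$ and $\epsilon$, such that
\[
\|r_k\|\le C_\epsilon\big(\rho(B)+\epsilon\big)^k\|r_0\|\qquad\text{for all }k\ge0.
\]
\end{theorem}

\begin{proof}
Since $B$ is nonnegative, Lemma~\ref{lem.outer} gives $0\le r_k\le B^kr_0$, and the bound on $\|r_k\|$ follows from Gelfand's formula. By Lemma~\ref{lem.test}, it remains to check that $\Delta>0$ and $\theta<1$.

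Put $t=\kappa am$ and $\omega=aQ/\gamma_3$. The fourth bound in \eqref{eq.alpha} says that $\omega<\frac34$. The second says that $2t+\alpha\mu m<1$. As $\alpha\mu m\le t$, it follows that $t<\frac12$ and $\alpha\mu m<\frac13$. By Bernoulli's inequality $q^m\ge\frac23$, so
\begin{equation}\label{eq.first}
\gamma_0=\alpha\mu\sum_{j=0}^mq^j\ge\tfrac23\alpha\mu n_g
\qquad\text{and}\qquad
\ell_1c_1=\frac{a^2mn_g}{\gamma_0}\le\tfrac32t.
\end{equation}

The last bound in \eqref{eq.alpha} gives $b_1\alpha^2+b_2\alpha<b_3$. (If $b_1=0$, then $\sigma_4P\le PQ=0$, and this holds trivially.) We keep only $b_1\ge\frac14L^3n_g(pQ+\gamma_3D+m\gamma_1Q)$ and multiply by $8/(\mu n_g)$ to get
\[
2\kappa a^2(pQ+\gamma_3D)+8a\sigma_4P<\gamma_1\gamma_3\big(\tfrac14-2t\omega\big).
\]
Since $\kappa\ge1$, $\zeta\le2$ and $a\le1$, this implies
\begin{equation}\label{eq.N}
N:=(1+\kappa)a^2(pQ+\gamma_3D)+\zeta\sigma_4a(p+aD)<\gamma_1\gamma_3\big(\tfrac14-2t\omega\big).
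\end{equation}
In particular $\Delta\ge\gamma_1\gamma_3-N>0$. Substituting \eqref{eq.ell} into $\theta=\ell^Tc$, and then using $\Delta\le\gamma_1\gamma_3$, \eqref{eq.first} and \eqref{eq.N}, we obtain
\begin{align*}
\Delta(1-\theta)&=\gamma_1\gamma_3(1-\omega)-\Delta\,\ell_1c_1-N\\
&>\gamma_1\gamma_3\big(\tfrac34-\omega-\tfrac32t+2t\omega\big)
=\gamma_1\gamma_3(1-2t)\big(\tfrac34-\omega\big)>0.\qedhere
\end{align*}
\end{proof}

The proof uses neither the third bound in \eqref{eq.alpha} nor irreducibility of $B$. Theorem~\ref{th.main} therefore also covers \texttt{GTA-2} and \texttt{GTA-3} with $\bW=\frac1n1_n1_n^T$, which receive a separate analysis in \cite[Section 3.3]{BBG}.

\begin{remark}\label{rem.exact}
The two conditions in Lemma~\ref{lem.test} are also necessary for $\rho(B)<1$. If $\rho(B)<1$, then $g^T=1_3^T\sum_{k\ge0}(T+c1_3^T)^k$ is positive and satisfies $g^T(I_3-T)=(1+g^Tc)1_3^T$. Thus $\ell=g/(1+g^Tc)$ is a positive solution of $\ell^T(I_3-T)=1_3^T$ with $\ell^Tc<1$. Eliminating $\ell_2$ from these equations gives $\Delta\ell_3=\gamma_1+(1+\kappa)ap$, so $\Delta>0$.
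\end{remark}

\subsection{An explicit rate of convergence}\label{sec.rate}

Because the weights \eqref{eq.ell} are explicit, Lemma~\ref{lem.test} also yields a rate in closed form. This is not needed for Theorem~\ref{th.main}.

\begin{corollary}\label{cor.rate}
Let Assumption~\ref{asm} hold and $\beta_1,\beta_3<1$. If
\[
0<\alpha\le\frac1{20\,n_gL}\min\Big\{\frac1\kappa,\ (1-\beta_1^{n_c})(1-\beta_3^{n_c})\Big\},
\]
then the conclusions of Lemma~\ref{lem.test} hold with $\lambda\le\frac12\big(1+(1-\alpha\mu)^{n_g}\big)$.
\end{corollary}

\begin{proof}
Put $h=an_g$ and $G=\gamma_1\gamma_3$, so that $\kappa h\le\frac1{20}$ and $h\le\frac G{20}$. From $\sigma_i\le1$ and $\zeta\le2$ we have $ap\le h$, $a^2D\le h^2$ and $aQ\le6h$. Hence $\Delta\ge G-2h\ge\frac9{10}G$, and \eqref{eq.ell} gives $\ell_2\le5\kappa/G$ and $\ell_3\le5/(4G)$. The estimate \eqref{eq.first} applies because $\alpha\mu m\le h<\frac13$. Therefore
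\[
\theta\le\frac32\kappa h+\frac{5\kappa h^2}{G}+\frac{15h}{2G}\le\frac3{40}+\frac1{80}+\frac38<\frac12.
\]
Finally, $\ell_1\ge1/(\alpha\mu n_g)=\kappa/h\ge20\kappa/G$ is the largest weight, so $\lambda\le1-\gamma_0/2$.
\end{proof}

\begin{remark}
A step size of order $1/n_g$ is announced in a remark of \cite{BBG}, and Corollary~\ref{cor.rate} confirms it. Condition \eqref{eq.alpha} itself is more restrictive for large $n_g$ when $\sigma_1\sigma_4>0$. Indeed, $P\ge m^2\sigma_1$, so \eqref{eq.alpha} forces $\alpha<b_3/b_2\le\gamma_1\gamma_3/(32L\sigma_1\sigma_4m^2)$.
\end{remark}

\section{Final Remarks}\label{sec.conc}

We have derived the linear convergence theorem of \cite{BBG} from one estimate for a single step. Keeping the norm of the tracking variable as a separate quantity shortens both halves of the argument. In the inner loop, this norm obeys a closed scalar recursion that bounds the drift of both consensus errors. Across outer iterations, it enters as a term of rank one, so that stability is decided by the numbers $\Delta$ and $\theta$. By Remark~\ref{rem.exact}, this test finds every step size $\alpha\le1/(n_gL)$ for which $\rho(B(n_c,n_g))<1$. Going further would require a sharper recursion than Lemma~\ref{lem.outer}.

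\end{document}
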